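# Consistent Robust Regression Against an Adversary Who Sees the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatia, Jain, Kamalaruban and Kar gave a consistent polynomial-time estimator for linear regression with Gaussian covariates and Gaussian noise, when an oblivious adversary corrupts a $1/20000$ fraction of the responses. We relax three of these hypotheses at once. The adversary may inspect the covariates and the true model. It may corrupt any fraction below $1/2$, which is the limit for such an adversary. The noise law may be unknown, asymmetric and without moments, provided its characteristic function is nonzero almost everywhere.

Our estimator, FRR, is consistent in this setting and runs in polynomial time. For every sub-Gaussian noise law its error is $O(\sigma/\sqrt{\log n})$, which is minimax optimal. In the original oblivious setting the same estimator has error $O(\sigma\sqrt{d/n})$. The main tool is a semidefinite test from which the unknown noise law cancels. For known supersmooth noise in fixed dimension, we also find the exact minimax constant for estimating each coefficient.

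## 1 Introduction

In robust least squares regression (RLSR) we observe covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses

$$y=X^\top w^*+b^*+\epsilon. \tag{1}$$

Here $\epsilon$ is dense i.i.d. noise, and $b^*$ has at most $k=\alpha n$ nonzero entries of arbitrary size. The goal is to estimate $w^*$ with an error that vanishes as $n$ grows while $\alpha$ stays fixed.

Bhatia et al. [1, Theorem 4] achieve this for Gaussian covariates and noise when $\alpha\le 1/20000$ and $b^*$ is independent of $X$, $w^*$ and $\epsilon$. Later work greatly increased the tolerable fraction, but kept $b^*$ independent of $X$. This excludes, for example, a sensor that fails only on certain inputs.

The assumption matters for those estimators. If $k$ fixed responses are shifted by a large multiple of $\operatorname{sign}(x_{i1})$, the expected Huber score at $w^*$ stays bounded away from zero for all $n$.

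Some restriction on the adversary is necessary, since one who sees both $X$ and $\epsilon$ forces error $\Omega(\sigma\alpha)$ [7]. We show that hiding $\epsilon$ alone is enough.

Table 1: Guarantees for Gaussian covariates with a constant corruption fraction.

| Paper | Fraction $\alpha$ | Corruptions may depend on $X$ | Noise | Consistent | Poly. time |
|---|---|---|---|---|---|
| Bhatia et al. [1] | $1/20000$ | No | Gaussian | Yes | Yes |
| d'Orsi et al. [11] | $\to1$ | No | General | Yes | Yes |
| Dalalyan & Thompson [6] | Small | Yes, and on $\epsilon$ | Gaussian | No | Yes |
| Diakonikolas et al. [7] | Small | Values only | Gaussian | Yes | No |
| **This paper** | **Any $\alpha<1/2$** | **Values and locations** | **General, unknown** | **Yes** | **Yes** |

## 2 Related Works

We compare earlier results by breakdown point, adversary model and consistency.

*Oblivious adversaries.* Tsakonas et al. [20] analyzed the Huber estimator, and Suggala et al. [19] extended hard thresholding to $\alpha\to1$. The work of d'Orsi, Novikov and Steurer [11] gives error $O(\sigma\sqrt{d/n}/(1-\alpha))$ once $n\gtrsim d/(1-\alpha)^2$. Their results for fixed designs replace independence from $X$ by symmetry of the corruptions.

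*Adaptive adversaries.* Penalized Huber regression has error $\widetilde O(\sigma\sqrt{d/n}+\sigma\alpha)$ [6]. Even without noise, $\ell_1$ regression breaks down at $\alpha\approx0.239$ [12].

The closest regression result is by Diakonikolas, Gao, Kane, Pensia and Xie [7]. In their model the corrupted indices are random and independent of $X$, while the corrupted responses have an arbitrary law given $x_i$. They obtain consistency at a logarithmic rate with an inefficient estimator, and give statistical query evidence against efficient ones. Their model and ours are incomparable: our adversary chooses the indices, but acts before the noise is added.

*Mean-shift contamination.* Model (1) is also called the mean-shift outlier model [18]. For estimating a *mean* under shifts independent of the noise, Fourier methods give consistency. See Cai and Jin [4], the minimax rates of Kotekal and Gao [14], the multivariate algorithm of [9], and the results for other base distributions in [8, 13]. From this literature we take the idea of working at frequencies beyond the inverse noise level, and of matching Fourier transforms in lower bounds.

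## 3 Our Contributions

1. We give a polynomial-time estimator that is consistent for every $\alpha<1/2$ against an adversary who sees $X$ and $w^*$. It receives no information about the noise law (Theorem 4(a), Corollary 5).
2. In the setting of [1], the same estimator attains the parametric rate for every $\alpha<1/2$, without the logarithmic factors of [1] (Theorem 4(b)). This rate is known [11]. The point is that the added robustness does not sacrifice it.
3. We show that the threshold $1/2$ is optimal and that some condition on the noise is necessary. The rate is optimal for every supersmooth law, including the Gaussian, stable and Student laws, even compared with estimators that know the law. In fixed dimension we find the exact constant (Theorem 8).

**Discussion on Problem Setting.** The design-aware guarantee needs $n$ to exceed a fixed polynomial in $d/(1-2\alpha)$. Its degree is a large absolute constant, so the result is theoretical and we report no experiments. The error bound for FRR grows as $(1-2\alpha)^{-3}$, whereas the lower bound grows as $(1-2\alpha)^{-1}$. We do not claim optimal exponents when the characteristic function decays polynomially. For oblivious adversaries with $\alpha\ge1/2$, one should still use [11].

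**Paper Organization.** Section 4 sets up the problem, Section 5 describes FRR, and Section 6 gives its guarantees. Section 7 treats optimality. All proofs are in the supplementary material.

## 4 Problem Formulation

The covariates $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown. The $\epsilon_i$ are i.i.d. with unknown characteristic function $\varphi$. We are given a bound $k<n/2$ on $\|b^*\|_0$ and a failure probability $\delta\in(0,1/2)$. Put

$$\alpha=k/n,\qquad \gamma=1-2\alpha,\qquad D=d+\log(1/\delta),\qquad \zeta=n^{-1/9}.$$

**Definition 1** (Adversaries). *The adversary is* design-aware *if $\epsilon$ is independent of $(X,b^*)$. The support and values of $b^*$ may depend arbitrarily on $X$ and $w^*$. The adversary is* oblivious *if, in addition, $b^*$ is independent of $X$.*

The noise enters our bounds through a single number.

**Definition 2** (Bandwidth). *$T_n\in(0,\infty]$ is the supremum of all $T$ such that*

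$$\operatorname{Leb}\{t\in[0,s]:|\varphi(t)|<n^{-1/10}\}\le \gamma s/10\qquad\text{for all }0<s\le T.$$

We measure error by $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. Dividing by $\sqrt{\lambda_{\min}(\Sigma)}$ gives a Euclidean bound as in [1]. We write $\mathbb E_n$ for the average over $i\in[n]$ and $Z$ for a standard normal variable. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

The algorithm first changes coordinates so that $\mathbb E_n x_ix_i^\top=I$. The norm $\|\cdot\|$ is Euclidean in these *whitened* coordinates, so $\|v\|^2=\mathbb E_n(x_i^\top v)^2$.

Let $H_j(x)$ be the normalized Hermite tensor of order $j$. For unit $u$ we have $\langle H_j(x),u^{\otimes j}\rangle=h_j(u^\top x)$, where the $h_j$ are the orthonormal Hermite polynomials. For $g\sim\mathcal N(0,I)$ and every real tensor $B$, we have $\mathbb E\langle H_j(g),B\rangle^2\le\|B\|_F^2$.

## 5 FRR: A Fourier Approach to Consistent Robust Regression

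For a candidate $w$ and a frequency $t$, define

$$F_j(w,t)=\mathbb E_n\, e^{\mathrm it(y_i-x_i^\top w)}H_j(x_i),\qquad A_j(w,t)=\mathbb E_n\, e^{\mathrm it(x_i^\top(w^*-w)+b_i^*)}H_j(x_i).$$

The first is observable. Its expectation over the noise is $\varphi(t)A_j(w,t)$, because clean and corrupted responses receive the same noise law. We abbreviate $F_w=F_0(w,\cdot)$, $A_w=A_0(w,\cdot)$ and $A_*=A_{w^*}$.

FRR uses two operations that are insensitive to the unknown scalar $\varphi(t)$. It proposes candidates using singular vectors of $F_j$, and it compares candidates using ratios $|F_{w'}|/|F_w|$.

**Definition 3** (Refutation). *Given frequencies $t_1,\dots,t_M$ and candidates $w,w'$, let*

$$G_{jl}=\min\left\{\frac{20}{\gamma},\ \frac{(|F_{w'}(t_j-t_l)|-2\zeta)_+}{|F_w(t_j-t_l)|+2\zeta}\right\},$$

$$\Psi(w,w')=\min\left\{\Big(\frac1{M^2}\sum_{j,l}G_{jl}^2|U_{jl}|^2\Big)^{1/2}:\ U\text{ Hermitian},\ U\succeq(1-\alpha)\mathbf 1\mathbf 1^\top,\ U_{jj}=1\right\}.$$

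*A member $w$ of a list $\mathcal L$ is* refuted at radius $R$ *if $\Psi(w,w')>1/2$ for some $w'\in\mathcal L$ with $\|w-w'\|\ge R/4$.*

The matrix $U$ is a guess for $(A_*(t_j-t_l))_{j,l}$. Any two feasible matrices have normalized inner product at least $(1-\alpha)^2$. The corresponding matrix of a distant candidate has normalized squared norm at most about $\alpha^2$. This gap lets the test work for every $\alpha<1/2$.

Below, $L,K,c_1,C_0,C_1$ are absolute constants fixed in the proofs.

---

**Algorithm 1** FRR: Fourier Robust Regression

**Input:** $X$, $y$, corruption bound $k$, confidence $\delta$, tolerance $\tau>0$.

1. Whiten the covariates. Set $w\leftarrow w^0\in\arg\min_v\|y-X^\top v\|_1$ and $R\leftarrow3\|y-X^\top w^0\|_\infty$.
2. If $n<(2D/\gamma)^{C_0}$ or $R=0$, go to step 5.
3. Set $J=\lceil\log_2(2+2R/\tau)\rceil$, $N=\lceil(2/\gamma)^{C_1}\log(5J/\delta)\rceil$ and $M=\lceil C_1\gamma^{-8}\log(NJ/\delta)\rceil$.
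4. Repeat $J$ times:
   - Set $T\leftarrow4000/(\gamma R)$ and $h\leftarrow\gamma^2/(20T)$.
   - Let $\mathcal L$ consist of $w$ and the outputs of $N$ independent runs of WALK$(w,R,h)$.
   - Draw $t_1,\dots,t_M$ independently and uniformly from $[0,T]$, and find the members of $\mathcal L$ refuted at radius $R$.
   - If $w$ is refuted and some member is not, replace $w$ by that member.
   - Set $R\leftarrow R/2$.
5. Return $\widehat w=w$ in the original coordinates.

**WALK**$(w,r,h)$: while $r>h$, perform the following two steps. Then return $w$.

1. With probability $1/2$, leave $w$ unchanged. Otherwise choose uniformly at random:
   - $t\in[6/r,12/r]$, then $\omega\in\{t,2t\}$, and $j\in[L]$;
   - the real or imaginary part of $F_j(w,\omega)$, viewed as a $d\times d^{j-1}$ matrix;
   - one of its top $\min(K,d)$ left singular vectors, and a sign.

   With $v$ the signed unit vector, set $w\leftarrow w+(c_1r/2)v$.
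2. Set $r\leftarrow r\sqrt{1-c_1^2/2}$.

---

Each $\Psi$ is the value of a semidefinite program, and additive accuracy $\gamma/20$ suffices. Counting matrix decompositions as polynomial-time operations, the running time is polynomial in $n$ and $J$. By optimality of $w^0$, we have $J=O(\log(2+\|b^*+\epsilon\|_1/\tau))$. So, as in [1], the size of the corruptions enters only through its logarithm.

Several ingredients have precedents. Extracting a few directions from low-degree Hermite coefficients follows [10]. The walk is in the spirit of moment descent for mixtures of regressions [17, 5]. Selection by pairwise tests goes back to Le Cam and Birgé [2]. Cancelling an unknown filter by comparing two of its outputs is familiar from blind channel identification [21].

## 6 Consistency Guarantees for FRR

**Theorem 4.** *Consider the model of Section 4, with any $k<n/2$.*

*(a) For every noise law and every design-aware adversary, if $n\ge(2D/\gamma)^{C_0}$, then with probability at least $1-\delta$,*

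$$\|\widehat w-w^*\|_\Sigma\le\tau+\frac{C}{\gamma^3\,T_n}.$$

*(b) If the adversary is oblivious, the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $n\ge CD$, then with probability at least $1-\delta$,*

$$\|\widehat w-w^*\|_\Sigma\le C\sigma\sqrt{\frac{d+\log(1/\delta)}{n}}.$$

Part (b) recovers the error guarantee of [1, Theorem 4]. Part (a) has the following consequences.

**Corollary 5.** *Suppose $k/n\le\alpha_0$ for a fixed $\alpha_0<1/2$. If $\varphi\ne0$ almost everywhere, then $T_n\to\infty$, so FRR with $\tau\to0$ is consistent in probability. Up to factors depending only on $\alpha_0$, the second term in Theorem 4(a) is at most:*

| Noise | Error |
|---|---|
| Any $\sigma$-sub-Gaussian law | $\sigma/\sqrt{\log n}$ |
| Any law on $[-\sigma,\sigma]$ | $\sigma/\log n$ |
| Cauchy with scale $\sigma$ | $\sigma/\log n$ |
| Laplace with scale $\sigma$ | $\sigma n^{-1/20}$ |

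The condition on $\varphi$ holds for every infinitely divisible law, and for every law whose moment generating function is finite near zero.

The analysis splits each round into a search phase and a selection phase. In the next two lemmas, $n\ge(2D/\gamma)^{C_0}$ and the data lie in the event $\mathcal E$ of Appendix A. Probabilities refer to the algorithm's fresh randomness.

**Search.** A walk has a small but dimension-free chance of ending very near $w^*$.

**Lemma 6.** *Every member of $\mathcal L$ lies within $CR$ of the current point $w$. If $\|w-w^*\|\le R$ and $24/h\le T_n$, then with probability at least $1-\delta/(5J)$, some member lies within $h$ of $w^*$.*

**Selection.** An accurate candidate survives the test whatever the noise law. Within the bandwidth, it also refutes inaccurate candidates.

**Lemma 7.** *With probability at least $1-\delta/(5J)$, the following hold for all $w,w'\in\mathcal L$.*

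*(a) If $\|w-w^*\|\le h$ and $\|w'-w^*\|\ge R/8$, then $\Psi(w,w')\le1/2-\gamma/10$.*

*(b) If in addition $T\le T_n$, then $\Psi(w',w)\ge1/2+\gamma/10$.*

*(c) If the noise is $\mathcal N(0,\sigma^2)$ and $\sigma T\ge n^{1/4}$, then $\Psi(w,w')\le1/2-\gamma/10$, with no condition on $w,w'$.*

Together, the lemmas halve the error bound in each round until the bandwidth is exhausted. FRR does not need to detect that moment, because its later moves form a geometric series. This is how it adapts to the noise law.

## 7 Optimality

Call the noise *supersmooth* with parameters $\kappa,\beta>0$ if $\varphi$ has no zeros, is continuously differentiable on $(0,\infty)$, and as $t\to\infty$,

$$\log|\varphi(t)|\sim-\kappa t^\beta,\qquad |\varphi'(t)|\le e^{-(1-o(1))\kappa t^\beta}.$$

Put $T^*=(\log n/(2\kappa))^{1/\beta}$. For Gaussian noise, $T^*=\sqrt{\log n}/\sigma$. For $0<\alpha<1/2$, let $c(\alpha)$ be the unique solution of

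$$\mathbb E\,p\big(c(\alpha)|Z|\big)=\alpha,\qquad\text{where}\quad p(u)=\frac{\sin(u\wedge\frac\pi2)}{1+\sin(u\wedge\frac\pi2)}.$$

Expanding at the two endpoints shows that $c(\alpha)\asymp\alpha/(1-2\alpha)$.

**Theorem 8.** *Let the adversary be design-aware. In (a)–(c), fix the noise law and $\alpha\in(0,1/2)$, and let $k=\lfloor\alpha n\rfloor$ with $n\to\infty$.*

*(a) Suppose the noise is supersmooth and $0<\rho<c(\alpha)$. In any dimension, for any $v$ with $\|v\|_\Sigma=\rho/T^*$, there are adversaries for $w^*=v$ and $w^*=-v$ whose data distributions have total variation distance $o(1)$.*

*(b) Suppose the noise is supersmooth and known, $d$ is fixed, and $\rho>c(\alpha)$. A polynomial-time algorithm with access to $\varphi$ outputs a set that, with probability $1-o(1)$, contains $w^*$ and has $\|\cdot\|_\Sigma$-diameter at most $2\rho/T^*$.*

*(c) If $\varphi$ has bounded support, no estimator is consistent.*

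*(d) If $k\ge n/2$, no estimator has bounded worst-case error.*

For supersmooth noise, $T_n\ge(5^{-1/\beta}-o(1))T^*$. So (a) shows that the rate of FRR is optimal for each such law and each fixed $\alpha\in(0,1/2)$.

In the setting of (b), estimate $u^\top w^*$ by the midpoint of its range over the set, and apply (a) with $v\propto\Sigma^{-1}u$. At any fixed confidence level in $(1/2,1)$, the minimax error for $u^\top w^*$ is therefore exactly

$$(c(\alpha)+o(1))\,\|u\|_{\Sigma^{-1}}/T^*.$$

For the whole vector, Jung's theorem places the constant between $c(\alpha)$ and $\sqrt2\,c(\alpha)$.

# Supplementary Material

Except in Lemma 11, Appendices A and B assume $n\ge(2D/\gamma)^{C_0}$, with $C_0$ chosen after all other constants. Thus any fixed positive power of $n$ dominates any fixed polynomial in $D$, $1/\gamma$ and $\log n$.

## A Design and Noise Guarantees

**Lemma 9.** *With probability at least $1-\delta/5$:*

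*(i) $\|v\|_\Sigma^2/2\le\|v\|^2\le2\|v\|_\Sigma^2$ for all $v$.*

*(ii) The whitened covariates satisfy $\mathbb E_nP(x_i)^2\le2\,\mathbb EP(g)^2$ for all real polynomials $P$ of degree at most $L$, where $g\sim\mathcal N(0,I)$.*

*(iii) For all $v$ and all intervals $I$, the empirical frequencies of $\{x_i^\top v\in I\}$ and $\{x_i^\top v+\epsilon_i\in I\}$ are within $\zeta$ of their probabilities. Here $v$ and $x_i$ are in the original coordinates.*

*Proof.* Part (iii) is the VC inequality for slabs in $\mathbb R^{d+1}$, which gives deviation $C\sqrt{D/n}\le\zeta$.

Let $g_i=\Sigma^{-1/2}x_i$, with $x_i$ in the original coordinates. For a monomial $m$ of degree at most $2L$, the variable $\mathbb E_nm(g_i)-\mathbb Em(g)$ is a Gaussian polynomial with $L^2$ norm at most $C/\sqrt n$. By hypercontractivity, its $L^q$ norm is at most $Cq^L/\sqrt n$. Apply Markov's inequality with $q=CD$ and a union bound over at most $(d+1)^{2L}$ monomials. With probability at least $1-\delta/10$, all these deviations are at most $\eta=CD^L/\sqrt n$.

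In particular, $S=\mathbb E_ng_ig_i^\top$ satisfies $\|S-I\|_{\rm op}\le d\eta\le1/2$, which gives (i).

The whitened covariates equal $S^{-1/2}g_i$ up to a common orthogonal map, which does not affect (ii). Each row of $S^{-1/2}-I$ has $\ell_1$ norm at most $Cd^{3/2}\eta$. Hence the coefficient vectors of $m(S^{-1/2}\,\cdot)$ and $m$ differ by at most $Cd^{3/2}\eta$ in $\ell_1$. All empirical monomial means are bounded by $C$, so

$$|\mathbb E_nm(S^{-1/2}g_i)-\mathbb Em(g)|\le Cd^{3/2}\eta.$$

The orthonormal Hermite basis of degree at most $L$ has at most $(d+1)^L$ elements. A product of two of them has coefficient $\ell_1$ norm at most $C$. The empirical Gram matrix of this basis is therefore within $C(d+1)^Ld^{3/2}\eta\le1$ of the identity in operator norm. This proves (ii). $\square$

Define

$$e_w(t)^2=\sum_{j=0}^L\|F_j(w,t)-\varphi(t)A_j(w,t)\|_F^2,$$

which is even in $t$. Call $t$ *quiet for $w$* if $e_w(t)\le\zeta$. The next bound is uniform over all candidates and all scales, so the data can be reused in every round.

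**Lemma 10.** *Condition on $(X,b^*)$, with $X$ satisfying Lemma 9(ii). With probability at least $1-\delta/5$, for all $w\in\mathbb R^d$ and $s>0$, at most a $\zeta$ fraction of $[0,s]$ is not quiet for $w$.*

*Proof.* Let $P$ be a coordinate of some $H_j$ with $j\le L$, so that $\mathbb E_nP(x_i)^2\le2$. With $r_i=y_i-x_i^\top w$, consider the signed measure

$$\nu_w=\mathbb E_n\,P(x_i)\big(\delta_{r_i}-\operatorname{Law}(r_i\mid X,b^*)\big).$$

Its total variation norm is at most $3$. Its Fourier transform is the corresponding coordinate of $F_j-\varphi A_j$.

Let $\xi=\sup_{w,z}|\nu_w((-\infty,z])|$. Halfspaces cut at most $(n+1)^{d+2}$ subsets from the points $(x_i,y_i)$. Symmetrization and the maximal inequality for Rademacher sums give $\mathbb E\xi\le C\sqrt{d\log n/n}$. Changing $\epsilon_i$ changes $\xi$ by at most $|P(x_i)|/n$. McDiarmid's inequality and a union bound therefore give $\xi\le C\sqrt{D\log n/n}$ for all coordinates $P$ simultaneously, with the stated probability.

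A unimodal function with values in $[0,1]$ has $\nu_w$-integral at most $2\xi$ in absolute value. Hence, for every $s>0$,

$$\mathbb E_{t\sim\mathcal N(0,s^2)}|\widehat\nu_w(t)|^2=\iint e^{-s^2(r-r')^2/2}\,d\nu_w(r)\,d\nu_w(r')\le6\xi.$$

The uniform density on $[0,s]$ is at most $\sqrt{2\pi e}$ times this Gaussian density. Summing over coordinates,

$$\frac1s\int_0^se_w(t)^2\,dt\le Cd^L\sqrt{D\log n/n}\le\zeta^3.$$

Markov's inequality completes the proof. $\square$

Let $\mathcal E$ be the event that the conclusions of both lemmas hold. It has probability at least $1-2\delta/5$.

## B Convergence Proofs for FRR

### Proof of Lemma 6

The step lengths of a walk form a geometric series with sum at most $CR$. This proves the first claim.

Put $q=\sqrt{1-c_1^2/2}\ge1/2$. Consider a step at radius $r>h$ from a point $w$ with $\rho=\|w-w^*\|\le r$. We show that with probability at least $1/(32LK)$, the new point is within $qr$ of $w^*$. If $\rho\le r/2$, staying put suffices. So assume $\rho>r/2$, and put $u=(w^*-w)/\rho$ and $z_i=u^\top x_i$.

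*A useful frequency.* We have $24/r\le T_n$. By Definition 2 and Lemma 10, with probability at least $1-4(\gamma/10+\zeta)\ge1/2$, both $t$ and $2t$ are quiet for $w$ and satisfy $|\varphi|\ge n^{-1/10}$.

The function $3+4\cos a+2\cos2a=|1+e^{\mathrm ia}+e^{2\mathrm ia}|^2$ is nonnegative and equals $9$ at zero. Averaging it over $a=tb_i^*$ gives

$$4\operatorname{Re}A_*(t)+2\operatorname{Re}A_*(2t)\ge9/2-3.$$

So $|A_*(\omega)|\ge1/4$ for some $\omega\in\{t,2t\}$. Fix this $\omega$ and put $\lambda=\omega\rho\in(3,24]$.

*A useful tensor.* Choose an odd $L$ with $\mathbb E(24Z)^{L+1}/(L+1)!\le1/100$. This is possible because the left side equals $288^m/m!$ for $m=(L+1)/2$.

Let $P=\sum_{j=0}^La_jh_j$ be the degree-$L$ Taylor polynomial of $e^{-\mathrm i\lambda z}$, written in the Hermite basis. Its error is at most $(24z)^{L+1}/(L+1)!$. Using Lemma 9(ii) for the first bound,

$$\mathbb E_n|P(z_i)-e^{-\mathrm i\lambda z_i}|\le0.02,\qquad |a_0|\le e^{-9/2}+0.01\le0.03,\qquad \sum_j|a_j|\le C.$$

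With $m_i=e^{\mathrm i(\lambda z_i+\omega b_i^*)}$, we have $\mathbb E_nm_ie^{-\mathrm i\lambda z_i}=A_*(\omega)$ and $\mathbb E_nm_ih_j(z_i)=\langle A_j(w,\omega),u^{\otimes j}\rangle$. Therefore

$$\sum_{j=1}^L|a_j|\,|\langle A_j(w,\omega),u^{\otimes j}\rangle|\ge0.25-0.02-0.03=0.2.$$

So $|\langle A_j(w,\omega),u^{\otimes j}\rangle|\ge3c_2$ for some $j\in[L]$ and an absolute constant $c_2\in(0,1/2)$.

By Lemma 9(ii) and Cauchy–Schwarz, $\|\mathbb E_ns_iH_j(x_i)\|_F\le\sqrt2$ for all real weights with $|s_i|\le1$. Also, $F_j/|\varphi(\omega)|$ is within $\zeta n^{1/10}\le c_2$ of a unit complex multiple of $A_j$. Thus the real or imaginary part $B$ of $F_j/|\varphi(\omega)|$ satisfies

$$\|B\|_F\le2,\qquad |\langle B,u^{\otimes j}\rangle|\ge c_2.$$

*A useful direction.* View $B$ as a matrix with singular values $s_1\ge s_2\ge\cdots$ and left singular vectors $v_l$. Then

$$\sum_ls_l^2\langle v_l,u\rangle^2=\|B^\top u\|^2\ge c_2^2,\qquad \sum_ls_l^2\le4.$$

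Let $K=\lceil8/c_2^2\rceil$. Since $s_l^2\le4/l$, the terms with $l>K$ contribute at most $c_2^2/2$ to the first sum. Hence $|\langle v_l,u\rangle|\ge c_1:=c_2/3$ for some $l\le K$.

The step length $\ell=c_1r/2$ lies in $[c_1\rho/2,c_1\rho]$. With the correct sign, the new squared error is at most

$$\rho^2-2\ell c_1\rho+\ell^2\le\rho^2-\ell c_1\rho\le q^2r^2.$$

The step makes all the required choices with probability at least $1/(32LK)$.

Finally, $R/h=80000/\gamma^3$, so a walk has $O(\log(2/\gamma))$ steps. All of them succeed with probability at least $(\gamma/2)^{C_1}$ when $C_1$ is large enough. The choice of $N$ gives the result. $\square$

### Proof of Lemma 7

For a function $f$, write $\langle f\rangle=M^{-2}\sum_{j,l}f(t_j-t_l)$ and $\|f\|_M=\langle|f|^2\rangle^{1/2}$. We use the same notation for matrices, with products taken entrywise. Put $\eta=\gamma^4/10^6$. Our assumption on $n$ gives $\zeta\le\eta$ and $3\zeta n^{1/10}\le\gamma/20$.

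*Sampling the frequencies.* Suppose $f$ takes values in $[0,1]$. Changing one $t_j$ changes $\langle f\rangle$ by at most $2/M$, and the diagonal contributes at most $1/M$. By McDiarmid's inequality, with probability at least $1-\delta/(5J)$,

$$\langle f\rangle\le\mathbb Ef(t_1-t_2)+\eta \tag{2}$$

for each of the following functions:

- $|A_w|^2$ and $\mathbf 1\{e_w>\zeta\}$, for all $w\in\mathcal L$;
- $\mathbf 1\{|\varphi|<n^{-1/10}\}$ and $\mathbf 1\{|\varphi|>\zeta\}$.

The density of $|t_1-t_2|$ is at most $2/T$ on $[0,T]$. So by Lemma 10, for each $w\in\mathcal L$, at most a $3\eta$ fraction of the pairs $(j,l)$ is not quiet.

*Distant candidates.* Suppose $\Delta=w^*-w'$ has $\|\Delta\|\ge R/8$. Put $a_i=x_i^\top\Delta+b_i^*$ and $Q(z)=\min(1,4/z^2)$. Then

$$\mathbb E|A_{w'}(t_1-t_2)|^2=\frac1{n^2}\sum_{i,i'}\left(\frac{\sin(T(a_i-a_{i'})/2)}{T(a_i-a_{i'})/2}\right)^2\le\alpha^2+2\sup_z\mathbb E_nQ\big(T(x_i^\top\Delta-z)\big).$$

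The term $\alpha^2$ covers the pairs in which both indices are corrupted.

The function $Q$ is unimodal with integral $8$. Apply Lemma 9(iii) to its level sets, and then Lemma 9(i). The last term above is at most

$$\frac{16}{\sqrt{2\pi}\,T\|\Delta\|_\Sigma}+2\zeta\le\frac{10}{T\|\Delta\|}+2\zeta\le\frac{\gamma}{50}+2\eta.$$

Since $(1/2-\gamma/4)^2-\alpha^2\ge\gamma/16$, inequality (2) gives

$$\|A_{w'}\|_M\le1/2-\gamma/4. \tag{3}$$

*Accurate candidates.* For every $t$ we have $|A_*(t)|\ge1-2\alpha=\gamma$. If $\|w-w^*\|\le h$ and $|t|\le T$, then

$$|A_w(t)-A_*(t)|\le Th=\gamma^2/20. \tag{4}$$

The matrix $U^\circ=(A_*(t_j-t_l))_{j,l}$ equals $\mathbb E_nf_i\bar f_i^{\top}$, where $f_i=(e^{\mathrm it_jb_i^*})_j$. Every clean index has $f_i=\mathbf 1$. So $U^\circ$ is feasible in Definition 3.

*Part (a).* Let $G$ be the matrix defining $\Psi(w,w')$. On pairs that are quiet for both candidates, $G\le|A_{w'}|/|A_w|$. This also holds where $\varphi=0$, since $G=0$ there. By (4), $|A_w|\ge(1-\gamma/20)|A_*|$. On the remaining pairs we use $G\le20/\gamma$. Taking $U=U^\circ$ and applying (3),

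$$\Psi(w,w')\le\frac{1/2-\gamma/4}{1-\gamma/20}+\frac{20}\gamma\sqrt{6\eta}\le\frac12-0.225\gamma+0.05\gamma\le\frac12-\frac\gamma{10}.$$

*Part (b).* Now let $G$ be the matrix defining $\Psi(w',w)$. Call a pair good if it is quiet for both candidates and has $|\varphi|\ge n^{-1/10}$. Since $T\le T_n$, the fraction of other pairs is at most $\gamma/5+7\eta\le\gamma/4$.

On a good pair, the ratio in Definition 3 is at least $(|A_w|-\gamma/20)/(|A_{w'}|+\gamma/20)$. Together with (4), this gives

$$G\cdot(|A_{w'}|+\gamma/20)\ge|A_*|-\gamma/10. \tag{5}$$

If $G$ equals its cap $20/\gamma$, the left side is at least $1$, so (5) holds in that case too.

Let $U$ be feasible. Both $U$ and $U^\circ$ dominate $(1-\alpha)\mathbf 1\mathbf 1^\top$, so $\operatorname{tr}(UU^\circ)\ge(1-\alpha)^2M^2$. Also $|U_{jl}|\le1$. By (5), Cauchy–Schwarz and (3),

$$\frac14+\frac\gamma2\le(1-\alpha)^2\le\langle|U||A_*|\rangle\le\|GU\|_M\Big(\|A_{w'}\|_M+\frac\gamma{20}\Big)+\frac\gamma{10}+\frac\gamma4\le\frac12\|GU\|_M+0.35\gamma.$$

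Hence $\Psi(w',w)\ge1/2+0.3\gamma$.

*Part (c).* Here $|\varphi(t)|>\zeta$ requires $|t|\le\sqrt{\log n}/\sigma$. By (2), this holds for at most a $2n^{-1/4}\sqrt{\log n}+\eta\le2\eta$ fraction of the pairs. On every other pair that is quiet for $w'$, we have $|F_{w'}|\le2\zeta$, so $G=0$. Thus $\Psi(w,w')\le(20/\gamma)\sqrt{5\eta}\le1/2-\gamma/10$. $\square$

### The initial estimate

The next lemma is standard, and we include it for completeness.

**Lemma 11.** *Under the hypotheses of Theorem 4(b), $\|w^0-w^*\|_\Sigma\le C\sigma\sqrt{D/n}$ with probability at least $1-\delta/5$.*

*Proof.* By equivariance, take $\Sigma=I$ and do not whiten. Condition on $b^*$, and let

$$f(v)=\mathbb E_n\big(|b_i^*+\epsilon_i-x_i^\top v|-|b_i^*+\epsilon_i|\big).$$

Suppose $\|v\|_2=\rho\le\sigma$. A clean term has mean $\sqrt{2/\pi}\,(\sqrt{\sigma^2+\rho^2}-\sigma)\ge\rho^2/(4\sigma)$. A corrupted term has nonnegative mean by Jensen's inequality. So $\mathbb Ef(v)\ge\rho^2/(8\sigma)$.

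Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] give, for all $\lambda>0$,

$$\mathbb E\exp\Big(\lambda\sup_{\|v\|_2\le\rho}|f(v)-\mathbb Ef(v)|\Big)\le\mathbb E\exp\big(4\lambda\rho\|g\|_2/\sqrt n\big),\qquad g\sim\mathcal N(0,I_d).$$

So the supremum is at most $C'\rho\sqrt{D/n}$ with probability at least $1-\delta/5$. Take $\rho=9C'\sigma\sqrt{D/n}$, which is at most $\sigma$ when $n\ge CD$. Then $f>0$ on the sphere of radius $\rho$. Since $f$ is convex and $f(0)=0$, its minimizers lie inside that sphere. $\square$

### Proof of Theorem 4

With probability at least $1-4\delta/5$, the event $\mathcal E$ holds and the conclusions of Lemmas 6 and 7 hold in all $J$ rounds. We work on this event.

*Part (a).* Put $\Delta=w^*-w^0$. By Lemma 9(iii), the fraction of indices with $|x_i^\top\Delta+\epsilon_i|<\|\Delta\|_\Sigma/2$ is at most $1/\sqrt{2\pi}+\zeta<1/2$. So some clean residual has magnitude at least $\|\Delta\|_\Sigma/2\ge\|\Delta\|/3$. Hence the invariant $\|w-w^*\|\le R$ holds initially.

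Call a round *resolved* if $24/h\le T_n$. Equivalently, $R\ge R_*:=24\cdot80000/(\gamma^3T_n)$. The resolved rounds come first, and in each of them $T\le T_n$.

Suppose the invariant holds at the start of a resolved round. By Lemma 6, some $w^\circ\in\mathcal L$ is within $h\le R/8$ of $w^*$.

- Any point at distance at least $R/4$ from $w^\circ$ is at distance at least $R/8$ from $w^*$. By Lemma 7(a), $w^\circ$ is not refuted.
- Any member farther than $R/2$ from $w^*$ is at distance at least $R/4$ from $w^\circ$. By Lemma 7(b), it is refuted.

The round therefore ends at an unrefuted point, which is within $R/2$ of $w^*$. So the invariant is preserved.

If every round is resolved, the final error is at most $\tau/2$. Otherwise, at the start of the first unresolved round the error is at most $R<R_*$. By the first claim of Lemma 6, all later moves have total length at most $C(R+R/2+\cdots)\le2CR_*$. Lemma 9(i) converts these bounds to $\|\cdot\|_\Sigma$.

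*Part (b).* Add the event of Lemma 11. If the algorithm exits at step 2, that lemma alone gives the claim. Otherwise we show that $w^0$ is never refuted, so that $\widehat w=w^0$.

In a round with $h\ge\|w^0-w^*\|$, this follows from Lemma 7(a). In any other round, $h\le C\sigma\sqrt{D/n}$, so $\sigma T\ge c\gamma^2\sqrt{n/D}\ge n^{1/4}$ and Lemma 7(c) applies. $\square$

### Proof of Corollary 5

Fix $T<\infty$. The sets $\{t\in[0,T]:|\varphi(t)|<n^{-1/10}\}$ decrease to a null set. For large $n$ they also avoid a fixed neighborhood of zero. So $T_n\ge T$ eventually.

The Cauchy and Laplace rates follow from $|\varphi(t)|=e^{-\sigma|t|}$ and $|\varphi(t)|=(1+\sigma^2t^2)^{-1}$.

For the other two rates we use Cartan's minimum modulus theorem [16, Lecture 11]. Let $f$ be entire with $f(0)=1$, and let $0<\eta<1$. Outside a family of discs whose radii sum to at most $\eta s$,

$$\log|f(z)|\ge-C\log(2/\eta)\max_{|z'|=2es}\log|f(z')|\qquad\text{for }|z|\le s.$$

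Apply this to $\varphi$ with $\eta=\gamma/20$. For sub-Gaussian noise we first center, which leaves $|\varphi|$ unchanged on the real line. Then $\log|\varphi(z)|\le\sigma^2|z|^2/2$, so

$$T_n\ge c\,\sigma^{-1}\sqrt{\log n/\log(2/\gamma)}.$$

For bounded noise, $\log|\varphi(z)|\le\sigma|z|$, so $T_n\ge c\,\sigma^{-1}\log n/\log(2/\gamma)$. $\square$

## C Proof of Theorem 8

In this appendix, constants may depend on the noise law and on the fixed parameters.

**Matching Fourier transforms.** Fix $T>0$. For each $a\in\mathbb R$ we construct a probability measure $\mu_a$ with three properties:

1. $\mu_a(\{a\})\ge1-p(T|a|)$.
2. $\widehat\mu_a-\widehat\mu_{-a}$ vanishes on $[-T,T]$.
3. $\widehat\mu_a-\widehat\mu_{-a}$ is bounded by $2$ and is $(2\pi/T)$-Lipschitz.

We take $\mu_{-a}$ to be the reflection of $\mu_a$. For $a=0$ or $Ta\ge\pi/2$, the measure $\mu_a=(\delta_a+\delta_{-a})/2$ works.

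For $0<Ta<\pi/2$ we use an expansion of the type underlying Bernstein's inequality [3, Chapter 11]. Put $u_j=(j+\frac12)\pi$ for $j\ge0$. The functions $\sin(u_jx)$ form an orthonormal basis of the odd functions in $L^2[-1,1]$. Computing the coefficients of $\sin(Tax)$ gives, for $|t|\le T$,

$$\sin(at)=S(t):=\sum_{j\ge0}q_j\sin\big((-1)^ju_jt/T\big),\qquad q_j=\frac{2Ta\cos(Ta)}{u_j^2-T^2a^2}>0.$$

The series converges uniformly, and setting $t=T$ shows that $\sum_jq_j=\sin(Ta)$. Define

$$\mu_a=\frac{\delta_a+\sum_jq_j\,\delta_{(-1)^{j+1}u_j/T}}{1+\sin(Ta)}.$$

Then $\widehat\mu_a(t)-\widehat\mu_{-a}(t)=2\mathrm i(\sin(at)-S(t))/(1+\sin(Ta))$. The function $S$ is odd and satisfies $S(2T-t)=S(t)$, so it is $a$-Lipschitz on $\mathbb R$. All three properties follow.

**Part (a).** Choose $\eta>0$ with $\eta+\mathbb E\,p((1+\eta)\rho|Z|)<\alpha$, and let $T=(1+\eta)T^*$. Put $a_i=x_i^\top v$. When $w^*=\pm v$, the adversary independently draws

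$$z_i\sim(1-\eta)\mu_{\pm a_i}+\eta\cdot\text{Cauchy}$$

and sets $b_i^*=z_i-x_i^\top w^*$. By property 1, the number of corruptions exceeds $k$ with probability $o(1)$. In that case the adversary uses $b^*=0$ instead, which changes the data law by $o(1)$ in total variation.

Before this truncation, let $f_\pm$ be the two conditional densities of $y_i=z_i+\epsilon_i$ given $x_i$. The Cauchy component gives $f_-(y)\ge c/(1+y^2)$. By Plancherel's theorem and properties 2 and 3,

$$\chi^2(f_+\,\|\,f_-)\le C\int(1+y^2)(f_+-f_-)^2\,dy\le C\int_T^\infty\big(|\varphi|^2+|\varphi'|^2\big)\,dt\le e^{-(2-o(1))\kappa T^\beta}=o(1/n).$$

This bound is uniform in $x_i$. The Kullback–Leibler divergence between the two samples is therefore $o(1)$, and Pinsker's inequality proves (a).

**Part (b).** Choose $\eta\in(0,1)$ and $\rho'$ with $c(\alpha)<\rho'<(1-\eta)\rho$, and let $T=(1-\eta)T^*$. There is $\eta'>0$ such that $|\varphi|\ge n^{-1/2+\eta'}$ on $[0,T]$ for all large $n$.

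Run FRR with $\delta=\tau=1/n$, so that $\|\widehat w-w^*\|\le1$ with probability $1-o(1)$. In whitened coordinates, let $\mathcal G$ be the set of points of $T^{-2}\mathbb Z^d$ within distance $2$ of $\widehat w$. Its size is polylogarithmic in $n$.

For lattice points $w,w'$, put

$$a_i=\tfrac12x_i^\top(w-w'),\qquad t_i=\min\Big\{T,\frac{\pi}{2|a_i|}\Big\},\qquad s_i=\sin(t_i|a_i|),$$

$$V(w,w')=\mathbb E_n\,\frac{\operatorname{sign}(a_i)}{1+s_i}\operatorname{Im}\frac{\exp\big(\mathrm it_i(y_i-x_i^\top(w+w')/2)\big)}{\varphi(t_i)}.$$

The statistic $V$ is antisymmetric. Its mean given $(X,b^*)$ is

$$\mathbb E_n\frac{\operatorname{sign}(a_i)\sin\big(t_i(a_i+b_i^*+x_i^\top(w^*-w))\big)}{1+s_i}\ \ge\ \mathbb E_n\,p(T|a_i|)-\alpha-T\|w-w^*\|. \tag{6}$$

To see this, first drop $x_i^\top(w^*-w)$, at a total cost of at most $T\|w-w^*\|$. A clean term then equals $s_i/(1+s_i)=p(T|a_i|)$. A corrupted term is at least $-1/(1+s_i)=p(T|a_i|)-1$.

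The following hold with probability $1-o(1)$:

- By Hoeffding's inequality and a union bound, $V$ is within $o(1)$ of its mean for all pairs of lattice points within distance $3$ of $w^*$. These points include $\mathcal G$.
- By Lemma 9(iii) applied to level sets, $\mathbb E_np(T|a_i|)=\mathbb E\,p(T\|w-w'\|_\Sigma|Z|/2)+o(1)$ uniformly.
- Since $d$ is fixed, $\|v\|/\|v\|_\Sigma=1+o(1)$ uniformly in $v\ne0$.

Let $\mathcal S$ be the set of $w\in\mathcal G$ such that $V(w,w')>0$ for every $w'\in\mathcal G$ with $\|w-w'\|\ge2\rho'/T$. By antisymmetry, $\mathcal S$ has diameter at most $2\rho'/T$.

The lattice point nearest to $w^*$ is within $\sqrt d/T^2$ of it. Since $\mathbb E\,p(\rho'|Z|)>\alpha$, inequality (6) shows that this point belongs to $\mathcal S$. Output the closed $\sqrt d/T^2$-neighborhood of $\mathcal S$. It contains $w^*$, and its $\|\cdot\|_\Sigma$-diameter is at most $(2\rho'+o(1))/T\le2\rho/T^*$.

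**Part (c).** Fix $T$ such that $\varphi$ vanishes outside $[-T,T]$, and take $\|v\|_\Sigma=c(\alpha)/(2T)$. Use the adversaries of part (a) with $\eta=0$. By property 2, the two data laws coincide before truncation, while $v\neq0$ does not depend on $n$.

**Part (d).** Let $y_i=x_i^\top v+\epsilon_i$ for $i\le\lfloor n/2\rfloor$, and $y_i=-x_i^\top v+\epsilon_i$ otherwise. These data arise both from $w^*=v$ and from $w^*=-v$ with at most $\lceil n/2\rceil\le k$ corruptions, and $v$ is arbitrary. $\square$
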